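# Parameterized Verification of Copycat Systems against Presburger and Liveness Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichler, Jacobs and Weil-Kennedy proved that reachability is PSPACE-complete for a class of systems with precise (0,1)-counter abstraction, when targets are built from controller tests, lower bounds and zero tests. We extend this theorem in two directions. First we consider *copycat systems*, which cover all their communication primitives and all mixtures of them. Here reachability remains PSPACE-complete when an arbitrary existential Presburger formula relates source and target. So does the existence of an infinite run satisfying an LTL formula, provided that Presburger constraints occur only as eventualities or as conditions on finitely many named configurations. In both cases exponentially many processes suffice. Then we determine how far the theorem extends under its original hypotheses. *Cofinal* Presburger targets, such as majority and parity, stay in PSPACE. Every fixed non-cofinal target, combined with a controller test, makes reachability undecidable. Termination is also undecidable under the original hypotheses.

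## 1 Introduction

Many protocols are meant to work for any number of identical user processes, often coordinated by one controller. Verifying all instances at once is undecidable in general [2], so one looks for communication primitives and specifications that admit algorithms.

Eichler, Jacobs and Weil-Kennedy [8] unified several such results. They consider counter systems whose steps are compatible with an order $\preceq_0$ that only adds processes to occupied states. Their main theorem is that the *cardinality reachability problem* (CRP) is PSPACE-complete for these systems, under an effectiveness assumption. The proof remembers only which states are occupied. It therefore does not handle upper bounds such as $\#q\le 1$, or comparisons between the start and the end of a run. The abstraction also has spurious infinite runs. The authors conjecture that liveness and termination can nevertheless be treated, perhaps for a restricted class.

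In this paper we lift these limitations, at the same complexity, for every primitive in [8]. The hypothesis we need is that compatibility survives when processes carry passive tags. We also show that some hypothesis beyond those of [8] is necessary.

The main tool is a shrinking theorem. Any tuple of process distributions that satisfies an existential Presburger formula can be replaced by an exponentially bounded one that satisfies the same formula and keeps *all* reachability relations among its members. The proof uses Hall's theorem to move the tuple onto a ray with a small base and direction, and then bounds how far along the ray one must go.

**System Models and Related Work.** The closest earlier results mostly concern one primitive at a time.

- *Lossy broadcast.* Delzanno et al. [5] allow unary upper bounds in the target and obtain PSPACE-completeness. Interval constraints on both source and target are considered in [3]. An erratum reports a gap in the proof of the size bound used there, and we do not rely on that bound. Without a controller, repeated coverability and a fair variant are in PTIME [4].
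- *Disjunctive guards.* For the equivalent immediate observation nets, reachability between interval constraints is PSPACE-complete [10]. Their reachability relation is semilinear, through a flattening of exponential length [14]. Infinite traces are treated in [1,8].
- *Shared memory.* Büchi properties of the controller are NP-complete for finite-state processes [6].
- *Synchronization.* Reachability with guards is covered by [8]. Adding synchronous actions to threshold automata makes it undecidable [7].

The model we use is not new. It is essentially that of Waldburger's *copycat systems* [19], built on the transfer flows also used in [20]. These works consider temporal properties too. To our knowledge, their general bounds are doubly exponential and do not give polynomial space for Presburger constraints.

Our pruning lemma combines two known ideas: grouping processes by origin and destination [10,14], and counting some processes exactly while abstracting the others [5]. A classification of target sets in the spirit of Sect. 6, for one-counter automata, appears in [17].

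**Contributions.** All Presburger formulas below are existential, with coefficients in binary.

- We prove the shrinking theorem for copycat systems (Sect. 3).
- For copycat systems, represented as in Sect. 2.1, reachability under a Presburger relation between source and target is PSPACE-complete (Sect. 4).
- For the same systems, finding an infinite run that satisfies an LTL formula with Presburger eventualities and named configurations is PSPACE-complete. This confirms the conjecture of [8] for all its primitives and their mixtures (Sect. 5).
- For the whole class of [8], we extend the PSPACE bound to cofinal targets, and prove undecidability for non-cofinal targets and for termination (Sect. 6).

## 2 Preliminaries

**Multisets.** For a finite set $I$, a vector $v\in\mathbb N^I$ and $A\subseteq I$, let $v(A)=\sum_{i\in A}v(i)$, $|v|=v(I)$ and $\|v\|=\max_i v(i)$. We write $\operatorname{supp}v$ for the support and $\mathbf e_i$ for a unit vector. Let $v\preceq_0 w$ if $v\le w$ and $\operatorname{supp}v=\operatorname{supp}w$. By Dickson's lemma, every set has finitely many $\preceq_0$-minimal elements.

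**Counter Systems.** A *counter system* (CS) has finite sets $C$ and $Q$ of controller and user states. Its *configurations* are the pairs $(c,v)\in C\times\mathbb N^Q$, and its step relation $\to$ preserves $|v|$. We write $\to^+$ for the transitive and $\to^*$ for the reflexive transitive closure. A configuration is *initial* if $c=c_{\rm in}$ and $\operatorname{supp}v\subseteq Q_{\rm in}$, for given $c_{\rm in}$ and $Q_{\rm in}$. A *run* is a path from an initial configuration, and a CS *terminates* if it has no infinite run.

**Compatibility.** Let $(c,v)\preceq_0(c',w)$ if $c=c'$ and $v\preceq_0 w$. A CS is *forward compatible* if for every step $\gamma\to\gamma'$ and every $\eta\succeq_0\gamma$ there is a step $\eta\to\eta'$ with $\eta'\succeq_0\gamma'$. It is *backward compatible* if the reversed relation is forward compatible, and *fully compatible* if both hold.

Following [8], a fully compatible CS is *polynomially abstractable* if its steps can be recognized in polynomial time, and the entries of its $(\preceq_0\times\preceq_0)$-minimal steps are polynomially bounded in $|C|$ and $|Q|$. The test and the bound are given with the system.

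**Constraints.** A *cardinality constraint* is a positive Boolean combination of atoms $\mathsf{ctrl}=c$, $\mathsf{ctrl}\ne c$, $\#q\ge a$ and $\#q=0$. The CRP asks whether some reachable configuration satisfies it.

A *Presburger formula* is an existentially quantified positive Boolean combination of linear inequalities over $\mathbb N$, with integer coefficients in binary. Negated inequalities and congruences can be put in this form, and satisfiability is in NP. A *Presburger constraint* is such a formula over the variables $\#q$ that may also use the controller atoms.

**Theorem 1 ([8]).** *The CRP for polynomially abstractable CSs is PSPACE-complete. It is hard already for synchronization steps and constraints built from atoms $\#q\ge1$.*

### 2.1 Copycat Systems

A *flow* is a vector $f\in\mathbb N^{Q\times Q}$, where $f(p,q)$ counts the processes that move from $p$ to $q$. Idle processes are counted on the diagonal. The flow goes *from* $\mathit{pre}(f)$ *to* $\mathit{post}(f)$, where
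$$\mathit{pre}(f)(p)=\sum_q f(p,q),\qquad \mathit{post}(f)(q)=\sum_p f(p,q).$$
A set $\mathcal F\subseteq C\times\mathbb N^{Q\times Q}\times C$ induces the CS with steps $(c,\mathit{pre}(f))\to(c',\mathit{post}(f))$ for $(c,f,c')\in\mathcal F$.

**Definition 1.** $(C,Q,\mathcal F)$ is a *copycat system* if $(c,f,c')\in\mathcal F$ and $f\preceq_0g$ imply $(c,g,c')\in\mathcal F$.

This is the condition of [8], required of a tagged system. The *tagged version* of $\mathcal F$ has user states $Q\times Q$. Its flows leave the second component unchanged and project to $\mathcal F$ on the first.

**Lemma 1.** *Copycat systems are fully compatible. Moreover, $\mathcal F$ defines a copycat system if and only if its tagged version is fully compatible.*

*Proof.* An extra process in an occupied state, on either side of a step, can repeat the move of a process already there. This proves the first claim. It also gives one direction of the second, because the tagged version of a copycat system is a copycat system.

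Conversely, let $(c,f,c')\in\mathcal F$ and $f\preceq_0g$. Tag each process with its destination. This gives a tagged step from the configuration $(c,f)$ to one supported on the diagonal. Forward compatibility gives a step from $(c,g)$ to a configuration with controller state $c'$, again supported on the diagonal. In this step every process moves to its tag, so $(c,g,c')\in\mathcal F$. ∎

**Representation.** A *threshold* is a number $B\ge1$ such that
$$(c,f,c')\in\mathcal F\iff(c,\min(f,B),c')\in\mathcal F,$$
with the minimum taken entrywise. Any positive bound on the entries of the minimal flows is a threshold. As an input, a copycat system consists of $Q$, $Q_{\rm in}$, $c_{\rm in}$, a threshold $B$ in binary, and a Boolean circuit that decides membership in $\mathcal F$ for $\|f\|\le B$. Controller states are bit strings, so $|C|$ may be exponential.

**Types of Steps.** The primitives of [8] are internal steps, lossy broadcast, disjunctive guards, synchronization with or without guards, and shared-memory reads and writes. In each of them, a local transition taken by one user process may be taken by more in the same step, and guards only ask which states are occupied. Duplicating a moving or idle user process therefore turns a step into a step.

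For each pair $(p,q)$, at most two processes are needed to justify a step: one that initiates it and one that witnesses a guard. So $B=2$ is a threshold. Membership is checked in polynomial time by trying every initiating transition or label. Hence *every mixture of these primitives is a copycat system, and its representation can be computed in polynomial time.*

## 3 Reduction to Exponentially Many Processes

Fix a copycat system with threshold $B$, and let $s=|Q|$.

A *history* of length $L\ge1$ consists of controller states $c_0,\dots,c_L$ and a finite multiset of *trajectories* $\pi\colon\{0,\dots,L\}\to Q$. We require $(c_{i-1},f_i,c_i)\in\mathcal F$ for all $i$, where $f_i$ counts the pairs $(\pi(i-1),\pi(i))$. The *net flow* of the history counts the pairs $(\pi(0),\pi(L))$.

Let $\mathcal F^+$ be the set of triples $(c_0,f,c_L)$ obtained from histories with net flow $f$. Then $(c,v)\to^+(c',v')$ if and only if $(c,f,c')\in\mathcal F^+$ for some flow $f$ from $v$ to $v'$. Since trajectories can be duplicated,
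$$(c,f,c')\in\mathcal F^+\text{ and }f\preceq_0g\quad\Longrightarrow\quad(c,g,c')\in\mathcal F^+.\tag{1}$$

We first show that selected entries of a net flow can be bounded in terms of the remaining ones. Put
$$N(K)=B\,s^4\,|C|\,(K+2)^{s^3}.$$

**Lemma 2 (Pruning).** *Let $(c,f,c')\in\mathcal F^+$ and $E\subseteq\operatorname{supp}f$, and suppose that the entries of $f$ outside $E$ sum to at most $K$. Then there is $(c,f',c')\in\mathcal F^+$ with $f'=f$ outside $E$ and $1\le f'(e)\le N(K)$ for all $e\in E$.*

*Proof.* Take a history for $(c,f,c')$, with step flows $f_1,\dots,f_L$. Give each trajectory $\pi$ the *colour* $(\pi(0),\pi(L))$. The *view* at time $i$ records

- the controller state,
- for each colour outside $E$, the number of its trajectories in each state, and
- for each colour in $E$, the set of states that its trajectories occupy.

There are at most $V=|C|(K+2)^{s^3}$ views. Regard each step of the history as an edge between views, and take a shortest nonempty walk from the first view to the last. It consists of steps $i_1,\dots,i_\ell$ with $\ell\le V$. We build a history along this walk, with the controller states given by the views.

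For a colour $e\notin E$, the numbers after step $i_j$ equal those before step $i_{j+1}$. The moves of this colour can thus be concatenated into $f(e)$ trajectories.

For a colour $e\in E$, the occupied sets agree in the same way. So each move $(p,q)$ of colour $e$ in a step $i_j$ extends, backwards and forwards, to a trajectory that uses in every step of the walk a move made there by colour $e$. For each such triple $(e,j,(p,q))$, add $B$ copies of one such trajectory. This adds at most $Bs^4V=N(K)$ trajectories, and at least one of each colour in $E$.

Let $g_j$ be the flow of the new trajectories in their $j$-th step. It has the same support as $f_{i_j}$. An entry used by a colour in $E$ is at least $B$, and every other entry equals that of $f_{i_j}$. Hence $g_j\succeq_0\min(f_{i_j},B)$, and we have a history. The first and last views force a trajectory of colour $(p,q)$ to start in $p$ and end in $q$, so the net flow is as required. ∎

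We use Hall's theorem [11] in the following form, where $E(A)=\{q\mid (p,q)\in E\text{ for some }p\in A\}$.

> **(H)** For $a,a'\in\mathbb N^Q$, there is a flow from $a$ to $a'$ with support contained in $E$ if and only if $|a|=|a'|$ and $a(A)\le a'(E(A))$ for all $A\subseteq Q$.

It yields a monotonicity property whose hypothesis depends only on the two vectors, and not on the path between them.

**Lemma 3.** *Let $(c,v)\to^+(c',v')$ and $a,a'\in\mathbb N^Q$ with $|a|=|a'|$. Suppose that $v(A)\le v'(A')$ implies $a(A)\le a'(A')$ for all $A,A'\subseteq Q$. Then $(c,v+a)\to^+(c',v'+a')$.*

*Proof.* Let $f$ be a net flow for the given path, and $E=\operatorname{supp}f$. By (H), $v(A)\le v'(E(A))$ for all $A$, and hence $a(A)\le a'(E(A))$. By (H) again, there is a flow $g$ from $a$ to $a'$ with support in $E$. Apply (1) to $f\preceq_0f+g$. ∎

Next we need the standard decomposition of integer points in a polyhedron [16, Chs. 16–17]. We include the proof because it matters that the bound does not depend on the number of inequalities. Put $H(D,M)=(D+1)(DM)^D$.

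**Lemma 4.** *Let $x\in\mathbb N^D$ satisfy $Px\ge h$, where $P$ and $h$ have integer entries of absolute value at most $M\ge1$. There are $x_0,d\in\mathbb N^D$ of norm at most $H(D,M)$ such that*

1. *$Px_0\ge h$ and $Pd\ge0$;*
2. *$x_0\le x$ and $\operatorname{supp}(x-x_0)=\operatorname{supp}d$;*
3. *for all large $t\in\mathbb N$, the vector $\delta=x_0+td-x$ satisfies $\delta\ge0$ and $P\delta\ge0$.*

*Proof.* The cone $\{(y,\tau)\in\mathbb R_{\ge0}^{D+1}\mid Py\ge\tau h\}$ is pointed. Each extreme ray is determined by $D$ independent tight constraints, so by Cramer's rule it has an integer generator of norm at most $(DM)^D$. By Carathéodory's theorem, $(x,1)=\sum_j\mu_j(d_j,\tau_j)$ for at most $D+1$ such generators and reals $\mu_j\ge0$. If $\tau_j\ge1$, then $\mu_j\le1$.

Let $J=\{j\mid\tau_j=0,\ \mu_j\ge1\}$, and put
$$d=\sum_{j\in J}d_j,\qquad x_0=x-\sum_{j\in J}\lfloor\mu_j\rfloor d_j.$$
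Then $(x_0,1)$ is integral, and it is a combination of the generators with coefficients in $[0,1]$. This gives the norm bounds and claims 1 and 2. Claim 3 follows from $\delta=\sum_{j\in J}(t-\lfloor\mu_j\rfloor)d_j$. ∎

**Lemma 5 (Rays).** *For $M\ge1$ let $H=H(s^2+1,M)$, $N=N(s^2H)$ and $T(M)=H(N+1)$. Let $b,b',d,d'\in\mathbb N^Q$ have norm at most $M$. If*
$$(c,b+td)\to^+(c',b'+td')\tag{2}$$
*holds for infinitely many $t\in\mathbb N$, then it holds for all $t\ge T(M)$.*

*Proof.* Choose $t>H$ satisfying (2), and a corresponding net flow $f$. The pair $(f,t)$ solves the linear system
$$\mathit{pre}(f)-td=b,\qquad\mathit{post}(f)-td'=b'.$$
Write each equation as two inequalities and apply Lemma 4. We obtain $(f_0,t_0)$ and $(g,\sigma)$ of norm at most $H$. By claim 1, $f_0$ is a flow from $b+t_0d$ to $b'+t_0d'$, and $g$ is a flow from $\sigma d$ to $\sigma d'$.

Let $E=\operatorname{supp}g$. By claim 2, $E\subseteq\operatorname{supp}f$ and $f=f_0$ outside $E$. Since $t>t_0$, claim 2 also gives $\sigma\ge1$. Lemma 2 with $K=s^2H$ now provides $(c,f',c')\in\mathcal F^+$ with $f'\preceq_0f_0+Ng$.

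The conditions in (H) are invariant under positive scaling. As $g$ shows that they hold for $\sigma d$ and $\sigma d'$, there is also a flow $g_1$ from $d$ to $d'$ with support in $E$. For every $j\in\mathbb N$ we have $f'\preceq_0f_0+Ng+jg_1$. By (1), statement (2) holds with parameter $t_0+N\sigma+j$. Finally, $t_0+N\sigma\le T(M)$. ∎

**Theorem 2 (Shrinking).** *In a copycat system, let $u_1,\dots,u_k\in\mathbb N^Q$ satisfy a Presburger formula $\theta(y_1,\dots,y_k)$. Then $\theta$ has a solution $w_1,\dots,w_k$ of norm at most $2^{\operatorname{poly}(s,k,|\theta|,\log B,\log|C|)}$ such that, for all $i,j$ and all $c,c'\in C$:*

1. *$\operatorname{supp}w_i=\operatorname{supp}u_i$, and $u_i=u_j$ implies $w_i=w_j$;*
2. *$(c,u_i)\to^+(c',u_j)$ implies $(c,w_i)\to^+(c',w_j)$.*

*Proof.* Write $u=(u_1,\dots,u_k)$ and $y=(y_1,\dots,y_k)$. Let $x$ consist of $u$ and witnesses for the quantified variables of $\theta$. Consider the system formed by

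- the inequalities of $\theta$ that hold at $x$, and
- all inequalities $\ell\cdot y\ge0$ and $\ell\cdot y\ge1$ with $\ell\in\{-1,0,1\}^{ks}$ that hold at $u$.

It has exponentially many inequalities but polynomially many variables. So Lemma 4 gives $x_0$ and $d$ whose norms are bounded by some $M=2^{\operatorname{poly}(s,k,|\theta|)}$.

Let $w_i(t)$ be the $y_i$-part of $x_0+td$. For every $t\in\mathbb N$, the vector $x_0+td$ solves the system. Hence the $w_i(t)$ satisfy $\theta$, which is positive in its inequalities. They also satisfy claim 1, since supports and equalities are expressed by inequalities of the second kind.

Now suppose $(c,u_i)\to^+(c',u_j)$. For large $t$, put $a=w_i(t)-u_i$ and $a'=w_j(t)-u_j$. These vectors are nonnegative by Lemma 4(3). Each linear form $y_j(A')-y_i(A)$ has coefficients in $\{-1,0,1\}$, also when $i=j$. So Lemma 4(3) shows that $u_i(A)\le u_j(A')$ implies $a(A)\le a'(A')$. The two forms $\pm(|y_j|-|y_i|)$ vanish at $u$, so it also shows that $|a|=|a'|$.

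By Lemma 3, $(c,w_i(t))\to^+(c',w_j(t))$ for all large $t$. By Lemma 5, this holds for $t=T(M)$, a number that does not depend on $i,j,c,c'$. Take $w_i=w_i(T(M))$. The size bound follows because $\log T(M)$ is polynomial in $s$, $\log M$, $\log B$ and $\log|C|$. ∎

## 4 Parameterized Reachability with Presburger Constraints

The *Presburger reachability problem* takes a copycat system and a Presburger constraint $\theta$ over two configurations. It asks whether there are $(c,v)\to^*(c',v')$ that together satisfy $\theta$. The CRP is the special case in which $\theta$ says that the first configuration is initial and the second satisfies a cardinality constraint.

*Example 1.* Let primes refer to the second configuration. The constraint
$$\#\mathit{yes}>\#\mathit{no}\ \wedge\ 3\,\#\mathit{crashed}'<\#\mathit{yes}+\#\mathit{no}\ \wedge\ \#\mathit{reject}'>\#\mathit{accept}'$$
asks whether an initial majority can be overturned while fewer than a third of the voters crash.

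**Theorem 3.** *Presburger reachability is PSPACE-complete for copycat systems. Every positive instance has a witness with at most exponentially many processes.*

*Proof.* Given a witness, evaluate the controller atoms and apply Theorem 2 to $(v,v')$. Claim 1 covers the empty path, and claim 2 covers all others. This proves the bound.

An algorithm can therefore guess the two configurations in binary, check $\theta$, and guess a path between them one flow at a time. Each flow has polynomially many bits and is checked by the circuit after truncation to $B$. Savitch's theorem gives membership in PSPACE. Hardness follows from Theorem 1. ∎

## 5 Parameterized Model Checking of Infinite Runs

**Specifications.** Let $y_1,\dots,y_k$ be variables over $\mathbb N^Q$, whose values stay fixed along a run. A *specification* is a pair $(\theta,\Phi)$, where $\theta(y_1,\dots,y_k)$ is a Presburger formula and
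$$\Phi::=\varphi\mid @y_i\mid\mathsf F(\vartheta\wedge\Phi)\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathsf X\Phi\mid\Phi\,\mathsf U\,\Phi\mid\Phi\,\mathsf R\,\Phi.$$
The temporal operators have their usual LTL meaning, and $\mathsf G$ is derived from $\mathsf R$. The other ingredients are as follows.

- $\varphi$ is a cardinality constraint. We also allow atoms $\#A\ge a$ on the total number of processes in a set $A\subseteq Q$.
- The *pin* $@y_i$ holds at $(c,v)$ if $v=y_i$.
- $\vartheta$ is a Presburger constraint on the current configuration, which may mention $y_1,\dots,y_k$.

An infinite run *satisfies* $(\theta,\Phi)$ if it satisfies $\Phi$ for some solution of $\theta$. As in the CRP, a specification usually describes unwanted behaviour.

*Example 2.* The formula $@y_1\wedge\mathsf{GF}(\#q>2y_1(q))$ says that state $q$ infinitely often holds more than twice its initial population. The formula $\mathsf G(\mathsf{ctrl}\ne c\vee @y_1\vee @y_2)$ says that only two distributions occur while the controller is in $c$, and $\theta$ may relate them. Pins can thus be required infinitely often.

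**Theorem 4.** *It is PSPACE-complete to decide whether a copycat system has an infinite run that satisfies a given specification. If there is such a run, there is one with at most exponentially many processes.*

*Proof.* Suppose that $\rho=(c_0,v_0)(c_1,v_1)\cdots$ satisfies $(\theta,\Phi)$, and fix values of the variables that witness this. Since steps preserve size, $\rho$ visits finitely many configurations.

*Step 1: removing Presburger eventualities.* Treat the subformulas $\mathsf F(\vartheta\wedge\Psi)$ from the inside out. If $\vartheta\wedge\Psi$ holds nowhere on $\rho$, replace the subformula by *false*. Otherwise, let $(c,v)$ be the configuration at the last position where it holds. If there is no last position, take a configuration that occurs at infinitely many such positions. Replace the subformula by
$$\mathit{true}\ \mathsf U\ (\mathsf{ctrl}=c\wedge @y'\wedge\Psi)$$
for a fresh variable $y'$, and conjoin $\vartheta$, evaluated at $(c,y')$, to $\theta$.

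With $y'=v$, no truth value along $\rho$ changes. Conversely, the grammar has no negation, so for any such choices a run that satisfies the new specification satisfies the old one. The new specification has polynomial size and can be guessed. We may thus assume that $\Phi$ contains no $\vartheta$. Let $u_1,\dots,u_k$ be the values of its variables.

*Step 2: an automaton.* Regard cardinality constraints and pins as propositions. The Vardi–Wolper construction [18] gives a Büchi automaton whose states have polynomially many bits, and whose transitions, initial states and accepting states are recognizable in polynomial time. Each state $a$ carries a set $\lambda(a)$ of propositions. A sequence of configurations satisfies $\Phi$ if and only if there is an accepting run $a_0a_1\cdots$ such that every proposition in $\lambda(a_i)$ holds at position $i$. The propositions outside $\lambda(a_i)$ need no check, because $\Phi$ is positive. Fix such a run for $\rho$.

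*Step 3: a system for the paths between pins.* Define a system $\mathcal S'$ with user states $Q$ and controller states $(c,a,\beta)$, where $\beta\in\{0,1\}$. It allows the flow $f$ from $(c,a,\beta)$ to $(c',a',1)$ if

- $(c,f,c')\in\mathcal F$, and $a\to a'$ is a transition of the automaton,
- $(c,\mathit{pre}(f))$ satisfies the cardinality constraints in $\lambda(a)$, and
- $\beta=0$ or $\lambda(a)$ contains no pin.

Cardinality constraints are upward closed for $\preceq_0$, so $\mathcal S'$ is a copycat system. The maximum of $B$ and the constants in $\Phi$ is a threshold for it, and it has at most exponentially many controller states.

*Step 4: shrinking.* Put $u_{k+1}=v_0$. Let $u_{k+2}$ be a vector that equals $v_i$ for infinitely many $i$ with $a_i$ accepting. Call $i$ a *cut* if $i=0$, or $\lambda(a_i)$ contains a pin, or $a_i$ is accepting and $v_i=u_{k+2}$. At every cut, $v_i$ is one of $u_1,\dots,u_{k+2}$. For consecutive cuts $i<j$ we have
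$$((c_i,a_i,0),v_i)\to^+((c_j,a_j,1),v_j)\quad\text{in }\mathcal S'.\tag{3}$$

Apply Theorem 2 to $\mathcal S'$, $\theta$ and $u_1,\dots,u_{k+2}$, obtaining exponentially bounded $w_1,\dots,w_{k+2}$. At each cut with $v_i=u_m$, replace $v_i$ by $w_m$. This is well defined by claim 1. By claim 2, all the relations (3) remain true.

Concatenate paths that witness these relations and drop the bit $\beta$. We obtain an infinite path of the original system together with a run of the automaton. The path starts in an initial configuration, because $w_{k+1}$ has the support of $v_0$. The run of the automaton is accepting, because its states at the cuts are unchanged. All required cardinality constraints hold, since every position is the source of a step of $\mathcal S'$.

Between cuts we have $\beta=1$, so pins are required only at cuts. If $@y_m$ is required at a cut, then the old vector there was $u_m$, so the new one is $w_m$. Hence the new run satisfies $\Phi$ for the solution $w_1,\dots,w_k$ of $\theta$. It has $|w_{k+1}|$ user processes.

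*Step 5: the algorithm.* Guess the specification of Step 1, the values $w_1,\dots,w_k$, and an initial configuration within the bound. Check $\theta$. Then guess, step by step, an accepting lasso in the product of the system with the automaton. This takes nondeterministic polynomial space.

For hardness, unguarded synchronization steps are always enabled. So the hard instances of Theorem 1 are expressed by $\mathsf F\varphi$. ∎

**Corollary 1.** *For copycat systems, termination is in PSPACE. It is PSPACE-complete to decide whether all infinite runs satisfy an LTL formula over the atoms $\mathsf{ctrl}=c$ and $\#q=0$.*

*Proof.* Nontermination is the specification *true*. The negation of the LTL formula, in negation normal form, is a specification. Hardness follows as above, using $\mathsf G\neg\varphi$. ∎

**Fairness.** We can also impose a condition on every individual process. Infinite histories are defined like finite ones.

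**Corollary 2.** *Given a copycat system, a specification $(\theta,@y_1\wedge\Psi)$ with no pins in $\Psi$, and an explicitly given Büchi automaton over $Q$, the following is decidable in PSPACE: is there an infinite history whose configurations form a run satisfying the specification, and all of whose trajectories are accepted?*

*Proof.* We use the breakpoint construction [13]. Each process additionally stores a state of the automaton, on which it guesses a run, and a bit that is initially $0$. If all bits are $1$, the next step resets them. In any other step, a process sets its bit when it enters an accepting state and keeps it otherwise.

These conditions depend only on the support of a flow. We thus obtain a copycat system of polynomial size with the same threshold. Since there are finitely many processes, all guessed runs are accepting exactly when all bits are $1$ infinitely often. This is a formula $\mathsf{GF}\varphi$.

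Conjoin it to the specification, and replace each $\#q$ and $y_i(q)$ by the sum over the new states that project to $q$. The single pin now names the initial vector of the new system, whose projection is the old one. Apply Theorem 4. ∎

The restriction on where Presburger constraints occur cannot be dropped.

**Proposition 1.** *It is undecidable whether a copycat system has a run satisfying $\mathsf G(\#m\le1)\wedge\mathsf F(\mathsf{ctrl}=c)$.*

*Proof.* We simulate a two-counter machine [12] with user states $r,m,x_1,x_2$ and $Q_{\rm in}=\{r\}$. An increment of $x_i$ takes two steps. First at least one process moves from $r$ to $m$, and then all processes in $m$ move to $x_i$. All other processes are idle. A decrement exchanges the roles of $r$ and $x_i$. A zero test is an idle step that requires $x_i$ to be empty, and the halting state $c$ has an idle loop.

All these conditions depend only on supports. Under $\mathsf G(\#m\le1)$ the simulation is exact, and a halting computation can be simulated with enough processes. ∎

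## 6 Polynomially Abstractable Counter Systems

We now return to the hypotheses of Theorem 1 and ask which targets they support.

**Definition 2.** A set $\Theta$ of vectors or configurations is *cofinal* if, whenever $u\in\Theta$ and $u\preceq_0w$, there is $u'\in\Theta$ with $w\preceq_0u'$.

For example, take a positive Boolean combination of controller atoms, linear congruences, and inequalities $\sum_qa_q\#q\ge a$ with $a_q\in\mathbb Z$ and $a\ge0$. It is cofinal, because a solution may be multiplied by any positive integer that is $1$ modulo all the moduli. This class contains all cardinality constraints, as well as majority, ratio and parity conditions.

**Theorem 5.**

1. *Given a polynomially abstractable CS and a Presburger constraint that is promised to be cofinal, it is PSPACE-complete to decide whether a reachable configuration satisfies the constraint.*
2. *Fix a finite set $X$ and a non-cofinal $\Theta\subseteq\mathbb N^X$. Given a polynomially abstractable CS with $X\subseteq Q$ and a controller state $c$, it is undecidable whether some $(c,v)$ with $v|_X\in\Theta$ is reachable. If the steps are given explicitly by systems of linear inequalities, the problem is still Ackermann-hard.*

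*Proof.* (1) The initial configurations are upward closed for $\preceq_0$. By backward compatibility, so are the reachable ones. Suppose that a reachable $(c,v)$ and a solution $(c,u)$ have the same support. Cofinality gives a solution above $(c,u+v)$, and this solution is reachable.

It therefore suffices to guess a controller state and a support, and to check separately that they belong to a solution and to a reachable configuration. The first check is in NP, and the second is a CRP. Both bounds now follow from Theorem 1.

(2) Let $D$ be the downward closure of $\Theta$ for $\preceq_0$. Since $\Theta$ is not cofinal, we can leave $D$ by adding processes to occupied states, one at a time. So there are $w\in D$ and $z\in\operatorname{supp}w$ with $w+\mathbf e_z\notin D$. Choose $u\in\Theta$ with $w\preceq_0u$. Then
$$u'\in\Theta\text{ and }u\preceq_0u'\quad\Longrightarrow\quad u'(z)=u(z).\tag{4}$$
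In both constructions below, $Q_{\rm in}=Q$, and $b$ is the vector that equals $u$ on $X$ and $1$ on $Q\setminus X$.

*Undecidability.* Given a Turing machine, let $Q=X\uplus\{r\}$, $C=\{c_0,c_1,c_2\}$ and $c_{\rm in}=c_0$. The steps are

- $(c_0,v)\to(c_1,v)$ for $v\succeq_0b+\mathbf e_z$;
- $(c_1,v)\to(c_2,v')$ for $v,v'\succeq_0b$ of equal size, provided that $v=v'$ or the machine halts within $\log_2|v|$ steps.

Adding one process to the same occupied state on both sides preserves steps, so the system is fully compatible. The minimal steps have vectors $(b+\mathbf e_z,b+\mathbf e_z)$ and $(b,b)$, and steps are recognized in polynomial time. If the machine halts, some $(c_2,b+j\mathbf e_r)$ is reachable. If it does not, (4) shows that no reachable $(c_2,v)$ has $v|_X\in\Theta$.

*Ackermann-hardness.* The preceding construction hides a computation in the membership test. The next one does not. Consider machines whose counters start at zero and can be incremented, decremented when positive, and reset. Reachability of a control state $c_f$ is Ackermann-hard for these machines [15]. We may assume that the machine starts in a fresh state $c_s$ and first resets all its counters.

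Let $Q$ consist of $X$, the counters and a fresh state $r$. For an instruction from $c$ to $c'$ on counter $x$, let $(c,v)\rightsquigarrow(c',v')$ if $v,v'\succeq_0b$, $|v|=|v'|$, $v'(q)\le v(q)$ for all $q\notin\{x,r\}$, and
$$v'(x)\le\begin{cases}v(x)+1&\text{for an increment,}\\ v(x)-1&\text{for a decrement,}\\ 1+v(z)-u(z)&\text{for a reset.}\end{cases}$$

This relation is fully compatible. An extra process on the left is matched by one in $r$ on the right. An extra process in $q$ on the right is matched by one in $q$ on the left, unless $q$ is being reset, in which case we use $z$.

Every increment or reset step dominates the step with vectors $(b,b)$. A decrement forces $v(x)\ge2$ and $v'(r)\ge v(r)+1$, so it dominates the step with vectors $(b+\mathbf e_x,b+\mathbf e_r)$. Hence the *reverse* of $\rightsquigarrow$ defines a polynomially abstractable CS. We take $c_{\rm in}=c_f$ and the target state $c_s$.

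The target is reachable exactly when a $\rightsquigarrow$-path leads from some $(c_s,v)$ with $v|_X\in\Theta$ to $c_f$. By (4), such a path starts with $v(z)=u(z)$, and this entry cannot change. So after the initial resets, $v(x)-1$ never exceeds the value of counter $x$ in the machine under the same instructions. All decrements are therefore enabled in the machine, and it reaches $c_f$. Conversely, a computation of the machine is simulated exactly from $(c_s,b+j\mathbf e_r)$ for large $j$. ∎

Finally, we show that the liveness conjecture of [8] does need an additional restriction. As in the undecidability proof for broadcast protocols [9], the idea is that an infinite run can deviate from a faithful simulation only finitely often.

**Theorem 6.** *Termination is undecidable for polynomially abstractable CSs, even with six user states and steps defined by Presburger formulas.*

*Proof.* Given a deterministic two-counter machine $\mathcal M$, build a three-counter machine $\mathcal M'$ that simulates $\mathcal M$ and increments $x_3$ after each instruction. When $\mathcal M$ halts, $\mathcal M'$ empties its counters one after another, using decrements and zero tests, and restarts.

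If $\mathcal M$ halts from zero, then $\mathcal M'$ has an infinite computation from zero with bounded counters. Conversely, consider any infinite computation of $\mathcal M'$ with bounded counters. It can stay forever neither in the simulation nor in the emptying phase. So it contains a complete emptying phase followed by a halting computation of $\mathcal M$ from zero.

Let $P=\{x_1,x_2,x_3,r\}$. We represent a counter value $n$ by $n+1$ processes, and define *exact steps* $(c,v)\to(c',v')$ on strictly positive vectors in $\mathbb N^P$, following the instructions of $\mathcal M'$. An increment of $x$ moves one process from $r$ to $x$, and a decrement moves one back. A zero test requires $v(x)=1$ and $v'=v$.

The CS has user states $P\uplus\{\mathit{src},\mathit{snk}\}$, all initial, and $c_{\rm in}$ is the start state of $\mathcal M'$. For every exact step, all $a,a'\in\mathbb N^P$ and all $i,j\ge1$, it has the step
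$$(c,\ v+a,\ i+|a'|,\ j)\ \to\ (c',\ v'+a',\ i,\ j+|a|),$$
where the last two entries count the processes in $\mathit{src}$ and $\mathit{snk}$.

These steps preserve size. An extra process on the left is matched by increasing $a$, $i$ or $j$, and one on the right by increasing $a'$, $i$ or $j$. So the CS is fully compatible. Every step dominates one with $a=a'=0$, $i=j=1$ and all entries at most $2$. Each instruction uses one of nine fixed Presburger relations, which can be tested in polynomial time after quantifier elimination. The CS is thus polynomially abstractable.

Along a run, $\#\mathit{src}$ never increases, while $\#\mathit{snk}$ never decreases and is bounded. An infinite run therefore eventually has $a=a'=0$ in every step, and yields a bounded infinite computation of $\mathcal M'$. Conversely, a bounded infinite computation from zero yields an infinite run once $r$ holds enough processes. So the CS has an infinite run if and only if $\mathcal M$ halts. ∎

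Table 1 compares these results with earlier ones.

**Table 1.** Results of this paper and the closest earlier results.

| System class | Property | Our result | Earlier results |
|---|---|---|---|
| copycat | Presburger relation between source and target | PSPACE-complete (Thm. 3) | cardinality constraints [8]; interval constraints for single primitives [5,10] |
| copycat | LTL with pins and Presburger eventualities | PSPACE-complete (Thm. 4) | temporal properties without Presburger constraints [1,4,6,8,19] |
| polynomially abstractable | cofinal Presburger target | PSPACE-complete (Thm. 5) | cardinality constraints [8] |
| polynomially abstractable | fixed non-cofinal target with a controller test | undecidable (Thm. 5) | not treated in [8] |
| polynomially abstractable | termination | undecidable (Thm. 6) | left open in [8] |

## 7 Conclusion

Compatibility with $\preceq_0$ explains the PSPACE bound of [8], and Theorem 5 shows that cofinal targets are as far as this explanation reaches. The concrete primitives have a stronger property: they stay compatible when processes are tagged. This is enough to decide Presburger reachability, and liveness with Presburger eventualities, in polynomial space.

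Our algorithms search for a single run. We have not addressed properties that alternate quantifiers over configurations or runs, since Theorem 2 preserves reachability but says nothing about its absence. We also leave open whether a similar shrinking theorem holds for timed or pushdown processes.
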